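\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\B{\mathcal{B}}
\def\En{\mathcal{E}}
\def\hh{\widehat{h}}
\def\hv{\widehat{v}}
\def\hD{\widehat{D}}
\def\one{\mathbf{1}}
\def\ind{\mathbb{I}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{model}[theorem]{Model}
\numberwithin{equation}{section}

\title{\textbf{Componentwise forward error analysis of neural network inference without products of condition numbers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The componentwise error bound of El Arar, Filip, Mary, and Riccietti for neural network inference multiplies the error of a layer by the largest condition number of each later layer. We show that this product can be replaced by the Jacobian of the remaining layers, with no remainder term, on average over a small Gaussian perturbation of the biases. The weights, the depth, and the Lipschitz activations are arbitrary, and rounding may switch ReLU neurons on or off. The size of the perturbation is set by the local errors, not by their growth through the network. Our analysis rests on the fact that a rounding error cannot depend on the parameters of later layers. For stochastic rounding we prove a stronger bound, in which the contributions of all neurons add in squares, with a constant independent of width and depth. The first bound is asymptotically attained, and the second is attained up to an absolute constant. We also show that the perturbation cannot in general be made smaller, and that no worst-case analysis can yield the first bound.
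\end{abstract}

\section{Introduction}

Low precision arithmetic makes inference cheaper, and mixed precision promises further savings by spending accuracy only where it is needed. To decide where that is, we must know how much the error committed in each neuron affects the output.

El Arar, Filip, Mary, and Riccietti~\cite{efmr25} address this question by a componentwise forward error analysis. Their main result~\cite[Thm.~2.4]{efmr25} bounds the relative error in layer $\ell$ by the vector
\begin{equation}\label{eq.old}
\eps_\ell^h=\kappa_{\phi_\ell}\circ\kappa_{v_\ell}\circ\big(\eps_\ell^W+\|\eps_{\ell-1}^h\|_\infty(\one+\eps_\ell^W)\big)\circ(\one+\eps_\ell^\phi)+\eps_\ell^\phi .
\end{equation}
Here $\eps^W_\ell$ and $\eps^\phi_\ell$ are the accuracies of the inner products and of the activations, and $\kappa_{v_\ell}$ and $\kappa_{\phi_\ell}$ are their condition numbers. With $\kappa_\ell=\kappa_{\phi_\ell}\circ\kappa_{v_\ell}$, this gives to first order~\cite[Cor.~2.5]{efmr25}
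\begin{equation}\label{eq.oldcor}
\|\eps_L^h\|_\infty\le\sum_{\ell=1}^L\Big(\prod_{k=\ell+1}^L\|\kappa_k\|_\infty\Big)\big(\|\kappa_\ell\circ\eps_\ell^W\|_\infty+\|\eps_\ell^\phi\|_\infty\big).
\end{equation}
The product typically grows exponentially with the depth $L$, and it is dropped in the design of the algorithm of~\cite{efmr25}. Moreover, if rounding changes the sign of a single ReLU input, then $\|\eps^h_\ell\|_\infty\ge1$, and this value is passed on to all neurons of the next layer.

Other analyses also control the propagation one layer at a time. Beuzeville et al.~\cite{bbgm} study the backward error, Budzinskiy et al.~\cite{bfzp25} treat transformers, and Murray~\cite{murr26} obtains bounds valid to all orders from the spectral norms of the weights. For stochastic rounding, Beuzeville, Latz, and Higham~\cite{blh26} prove that a ReLU network is exact in expectation when no sign can change; their standard deviation bounds propagate through the absolute values of the weights. Verification methods such as~\cite{cczz25} can capture cancellation between layers, and aim at the worst case over a set of perturbations.

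It has been known since Linnainmaa~\cite{linn76} that, to first order, the correct multiplier of a local error is the derivative of the output with respect to it. The look-ahead method of~\cite{lamp26} is built on such a bound, with an unspecified $O(u^2)$ remainder, $u$ being the unit roundoff. The difficulty lies in this remainder. The Jacobian of a ReLU network is discontinuous, and the first-order bound can vanish while the error is large. Bounding the remainder layer by layer brings the product back.

We prove that the remainder can be dispensed with in the sense of smoothed analysis~\cite{spte04}: we take any network and average over a small perturbation of its biases. Our first contribution (Theorem~\ref{thm.main}) is a bound valid to all orders in which the product in~\eqref{eq.oldcor} is replaced by the Jacobian of the exact network. It applies to every implementation that satisfies the error model of~\cite{efmr25} and evaluates a layer without reading the biases of later ones. This includes the adaptive algorithm of~\cite{efmr25}. Our second contribution (Theorem~\ref{thm.sr}) is that, under stochastic rounding, the sum over neurons and layers can be replaced by the square root of a sum of squares. Such bounds are known for linear algebra kernels~\cite{chm21,haip22}, whose errors are martingales. The error of a nonlinear network is not a martingale, and we control its drift by an inequality on Gaussian space (Lemma~\ref{lem.key}). To our knowledge, this inequality and both theorems are new.

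Section~\ref{sec.causal} treats arbitrary rounding and section~\ref{sec.sr} treats stochastic rounding. Section~\ref{sec.sharp} examines the sharpness of the bounds and of their hypotheses. Section~\ref{sec.concl} discusses what remains open.

\section{Componentwise analysis of causal errors}\label{sec.causal}

\subsection{Setting and error model}

We fix an input $h_0=x$, matrices $W_\ell\in\R^{n_\ell\times n_{\ell-1}}$, and Lipschitz functions $\phi_\ell:\R\to\R$ acting componentwise. The exact network computes
\[
v_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\phi_\ell(v_\ell),\qquad \ell=1,\dots,L.
\]
We regard all exact quantities as functions of $b=(b_1,\dots,b_L)\in\R^N$, where $N=n_1+\dots+n_L$. For a vector split into blocks in this way, we write $b_{<\ell}=(b_1,\dots,b_{\ell-1})$, and so on. The symbols $\circ$ and $\oslash$ denote componentwise multiplication and division, $\one$ is the array of all ones, and $\ind$ denotes an indicator. Absolute values, inequalities, and the norms $\|Y\|_{L^p}=(\E|Y|^p)^{1/p}$ are taken componentwise. All functions are Borel measurable.

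We use the error model of~\cite{efmr25}, with the bias column written separately.

\begin{model}\label{model}
The computed values satisfy $\hh_0=x$ and
\[
\hv_\ell=\big(W_\ell\circ(\one+\Delta W_\ell)\big)\hh_{\ell-1}+b_\ell\circ(\one+\Delta b_\ell),\qquad
\hh_\ell=\phi_\ell(\hv_\ell)\circ(\one+\Delta\phi_\ell),
\]
where $|(\Delta W_\ell)_{ij}|\le(\eps_\ell^W)_i$, $|\Delta b_\ell|\le\eps_\ell^W$, and $|\Delta\phi_\ell|\le\eps_\ell^\phi$ for given vectors $\eps^W_\ell,\eps^\phi_\ell\in\R^{n_\ell}$.
\end{model}

The accumulation error $r_\ell=\hv_\ell-W_\ell\hh_{\ell-1}-b_\ell$ therefore satisfies
\begin{equation}\label{eq.r}
|r_\ell|\le\eps_\ell^W\circ\big(|W_\ell||\hh_{\ell-1}|+|b_\ell|\big).
\end{equation}

We take the biases to be
\begin{equation}\label{eq.smooth}
b=\bar b+\beta\circ g,
\end{equation}
where $\bar b\in\R^N$ is arbitrary, $\beta\in\R^N$ is positive, and $g$ has the standard Gaussian law $\gamma$. The exact and the computed network use the same $b$. Any randomness used by the arithmetic is collected in a variable $\omega$ independent of $g$.

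We call the errors \emph{causal} if those of layer $\ell$ are functions of $(b_{\le\ell},\omega)$. Every forward pass has this property, whatever its rounding mode and summation order, even if it chooses precisions from the values computed so far. No independence or zero mean is required of the errors.

Finally, let $D_\ell=\diag(\phi_\ell'(v_\ell))$, with $\phi_\ell'=0$ where the derivative does not exist, and let
\[
K_\ell=D_LW_L\cdots D_{\ell+1}W_{\ell+1},\qquad K_L=I.
\]
Lipschitz functions are differentiable almost everywhere, and $v_\ell-b_\ell$ depends only on $b_{<\ell}$. Hence the chain rule applies for almost every $b$ and gives
\begin{equation}\label{eq.jac}
\partial h_L/\partial b_\ell=K_\ell D_\ell .
\end{equation}

\subsection{Preliminaries}

\paragraph{A deterministic refinement.}
We first record how far elementary algebra can improve~\eqref{eq.old}. Let $a_\ell=(\phi_\ell(\hv_\ell)-h_\ell)\oslash(\hv_\ell-v_\ell)$ be the vector of secant slopes, with $0/0=0$. When finite, the condition numbers in~\eqref{eq.old} satisfy
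\begin{equation}\label{eq.kappa}
\kappa_{v_\ell}\circ|v_\ell|=|W_\ell||h_{\ell-1}|+|b_\ell|,\qquad
\kappa_{\phi_\ell}\circ|h_\ell|=|a_\ell|\circ|v_\ell| .
\end{equation}

\begin{lemma}\label{lem.secant}
Under Model~\ref{model}, let $\hD_\ell=\diag(a_\ell\circ(\one+\Delta\phi_\ell))$, $\bar e_0=0$, and
\begin{align*}
c_\ell&=|\hD_\ell|\Big(\eps_\ell^W\circ\big(|W_\ell|(|h_{\ell-1}|+\bar e_{\ell-1})+|b_\ell|\big)\Big)+\eps_\ell^\phi\circ|h_\ell|,\\
\bar e_\ell&=\sum_{k=1}^\ell|\hD_\ell W_\ell\cdots\hD_{k+1}W_{k+1}|\,c_k .
\end{align*}
Then $|\hh_\ell-h_\ell|\le\bar e_\ell$. If the condition numbers are finite, then $\bar e_\ell\le\eps_\ell^h\circ|h_\ell|$.
\end{lemma}

\begin{proof}
The error $e_\ell=\hh_\ell-h_\ell$ satisfies $e_\ell=\hD_\ell(W_\ell e_{\ell-1}+r_\ell)+h_\ell\circ\Delta\phi_\ell$. Unrolling this identity and using~\eqref{eq.r} proves the first claim by induction. For the second, we have $\bar e_\ell\le|\hD_\ell||W_\ell|\bar e_{\ell-1}+c_\ell$. Substituting $\bar e_{\ell-1}\le\|\eps^h_{\ell-1}\|_\infty|h_{\ell-1}|$ and~\eqref{eq.kappa} bounds the right-hand side by $\eps^h_\ell\circ|h_\ell|$.
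\end{proof}

Lemma~\ref{lem.secant} keeps the cancellation between layers, but its slopes depend on the unknown errors. They cannot be replaced by upper bounds without losing that cancellation. Our task is to replace them by the derivatives of the exact network.

\paragraph{Causal shifts of a Gaussian vector.}
A random vector $\xi\in\R^N$ is a \emph{causal shift} if each block $\xi_\ell$ is a function of $(g_{<\ell},\omega)$. A small causal shift cannot concentrate $g$ on a small set. This is a classical consequence of the Cameron--Martin--Girsanov formula, which also underlies the composition of Gaussian mechanisms in differential privacy~\cite{miro17}.

\begin{lemma}\label{lem.shift}
If $\xi$ is a causal shift with $\|\xi\|_2\le\chi$, then for every function $H$ and all $1\le p<q<\infty$,
\[
\|H(g+\xi)\|_{L^p}\le e^{\chi^2/(2(q-p))}\|H(g)\|_{L^q}.
\]
\end{lemma}

\begin{proof}
Let $Z=\exp(-\xi^Tg-\|\xi\|_2^2/2)$. For $\Psi\ge0$ we have $\E[Z\Psi(g+\xi)]=\E\Psi(g)$. Indeed, we can integrate over $g_L,\dots,g_1$ in this order, and $\xi_\ell$ is constant in the integral over $g_\ell$. Put $a=p/(q-p)$. The same identity for the shift $-a\xi$ and $\Psi=1$ gives $\E\exp(a\xi^Tg-a^2\|\xi\|_2^2/2)=1$, so $\E Z^{-a}\le e^{a(a+1)\chi^2/2}$. By H\"older's inequality,
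\[
\E|H(g+\xi)|^p\le\big(\E[Z|H(g+\xi)|^q]\big)^{p/q}(\E Z^{-a})^{1/(a+1)}\le\|H(g)\|_{L^q}^p\,e^{a\chi^2/2}.\qedhere
\]
\end{proof}

We use this lemma to replace the supremum of a gradient by its average. That idea is familiar from the theory of rough flows with bounded compression~\cite{crdl08}.

\subsection{The analysis}

We begin by moving the errors into the biases. Define the local errors and the shifts
\[
f_\ell=\hh_\ell-\phi_\ell(W_\ell\hh_{\ell-1}+b_\ell),\qquad d_\ell=W_\ell f_{\ell-1},\qquad f_0=0.
\]
By induction on $\ell$,
\begin{equation}\label{eq.back}
W_\ell\hh_{\ell-1}+b_\ell=v_\ell(b+d),\qquad \hh_\ell=h_\ell(b+d)+f_\ell .
\end{equation}
If the errors are causal, then $d$ is a causal shift.

To bound $f_\ell$, we define the following functions of the exact network, starting from $\lambda_0=0$:
\begin{equation}\label{eq.lambda}
\begin{aligned}
\rho_\ell&=\eps_\ell^W\circ\big(|W_\ell|(|h_{\ell-1}|+2\lambda_{\ell-1})+|b_\ell|\big),\\
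\mu_\ell&=\max_{|t|\le\rho_\ell}|\phi_\ell(v_\ell+t)-\phi_\ell(v_\ell)|\quad\text{(componentwise)},\\
\lambda_\ell&=\mu_\ell\circ(\one+\eps_\ell^\phi)+\eps_\ell^\phi\circ|h_\ell| .
\end{aligned}
\end{equation}
They depend only on $b_{\le\ell}$. They describe a single layer, since $\lambda_{\ell-1}$ enters only after multiplication by $\eps^W_\ell$. We claim that
\begin{equation}\label{eq.local}
|f_\ell|\le\lambda_\ell(b+d).
\end{equation}
Assume this for $\ell-1$, and evaluate all exact quantities at $b+d$. Then $|\hh_{\ell-1}|\le|h_{\ell-1}|+\lambda_{\ell-1}$ and $|b_\ell|\le|b_\ell+d_\ell|+|W_\ell|\lambda_{\ell-1}$, so~\eqref{eq.r} gives $|r_\ell|\le\rho_\ell(b+d)$. By~\eqref{eq.back},
\[
f_\ell=\big(\phi_\ell(v_\ell+r_\ell)-\phi_\ell(v_\ell)\big)\circ(\one+\Delta\phi_\ell)+h_\ell\circ\Delta\phi_\ell,
\]
and~\eqref{eq.local} follows.

Next we truncate the shift. Fix $\chi>0$ and put
\[
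\Omega=\{\|d\oslash\beta\|_2\le\chi\},\qquad
\xi_\ell=(d_\ell\oslash\beta_\ell)\,\ind\{\|d_{\le\ell}\oslash\beta_{\le\ell}\|_2\le\chi\}.
\]
Then $\xi$ is a causal shift, $\|\xi\|_2\le\chi$, and $\beta\circ\xi=d$ on $\Omega$. The size of the local errors relative to the perturbation is measured by
\begin{equation}\label{eq.T}
T=\Big(\sum_{\ell=2}^L\ \max_{|f|\le\lambda_{\ell-1}}\|(W_\ell f)\oslash\beta_\ell\|_2^2\Big)^{1/2}.
\end{equation}
Suppose that $\Omega$ fails, and let $\ell$ be the first block whose indicator vanishes. The vectors $\beta\circ\xi$ and $d$ agree before block $\ell$. Hence~\eqref{eq.local} gives $|f_{k-1}|\le\lambda_{k-1}(b+\beta\circ\xi)$ for all $k\le\ell$, and so $T(b+\beta\circ\xi)>\chi$. Lemma~\ref{lem.shift} with $p=1$ and $q=2$ yields
\begin{equation}\label{eq.omega}
\Prob(\Omega^c)\le e^{\chi^2/2}\,\Prob(T(b)>\chi)^{1/2}.
\end{equation}

We now switch on the shift one block at a time. For $t\in[0,1]$ and $\ell<L$, let
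\[
b^{\ell,t}=b+\beta\circ(\xi_1,\dots,\xi_\ell,t\xi_{\ell+1},0,\dots,0),
\]
and let $b^{L,t}=b+\beta\circ\xi$. Note that $b^{1,0}=b$, because $d_1=0$. Each of these points comes from a causal shift of norm at most $\chi$. By Lemma~\ref{lem.shift}, it almost surely avoids the null set where~\eqref{eq.jac} fails. By Fubini's theorem, almost surely this is so for almost every $t$.

The function $t\mapsto h_L(b^{\ell,t})$ is Lipschitz. On $\Omega$ and for $\ell<L$, its derivative is $K_{\ell+1}D_{\ell+1}d_{\ell+1}=K_\ell f_\ell$, with the matrices evaluated at $b^{\ell,t}$. With~\eqref{eq.back} we obtain, almost surely on $\Omega$,
\[
\hh_L-h_L(b)=\sum_{\ell=1}^L\int_0^1K_\ell(b^{\ell,t})f_\ell\,dt .
\]
On $\Omega$, the first $\ell$ blocks of $b^{\ell,t}$ are those of $b+d$. Thus~\eqref{eq.local} implies
\[
|\hh_L-h_L(b)|\,\ind_\Omega\le\sum_{\ell=1}^L\int_0^1\big(|K_\ell|\lambda_\ell\big)(b^{\ell,t})\,dt .
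\]
Each integrand is a fixed function evaluated at a causal shift of $g$. We take $L^p$ norms, use Minkowski's inequality, and remove the shifts by Lemma~\ref{lem.shift}. This proves the following result.

\begin{theorem}\label{thm.main}
Let the biases be given by~\eqref{eq.smooth}, and let the computed values satisfy Model~\ref{model} with causal errors. For every $\chi>0$ there is an event $\Omega$ satisfying~\eqref{eq.omega} such that, for all $1\le p<q<\infty$, componentwise,
\begin{equation}\label{eq.main}
\big\|(\hh_L-h_L)\,\ind_\Omega\big\|_{L^p}\le e^{\chi^2/(2(q-p))}\sum_{\ell=1}^L\big\|\,|K_\ell|\lambda_\ell\,\big\|_{L^q},
\end{equation}
where $\lambda_\ell$ and $T$ are defined in~\eqref{eq.lambda} and~\eqref{eq.T}.
\end{theorem}

\subsection{Interpretation and consequences}

The right-hand side of~\eqref{eq.main} involves only the exact network. For one output component, a sample of all the terms $|K_\ell|\lambda_\ell$ costs a fixed number of matrix--vector products per layer. For $\chi=p=1$ and $q=2$ the constant is $\sqrt e<1.65$. If all components of $\beta$ equal $\beta_0$, then
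\[
T\le\frac1{\beta_0}\Big(\sum_{\ell=2}^L\|W_\ell\|_2^2\,\|\lambda_{\ell-1}\|_2^2\Big)^{1/2}.
\]
So no product of condition numbers is hidden in the size of the perturbation.

\paragraph{Comparison with the product bound.}
In terms of derivatives, $\kappa_k\circ|h_k|=|D_k|(|W_k||h_{k-1}|+|b_k|)$. Thus $|D_k||W_k||h_{k-1}|\le\|\kappa_k\|_\infty|h_k|$. For every $b$ at which the factors are finite, with $0/0=0$, we deduce
\[
|K_\ell|\lambda_\ell\le\Big(\prod_{k=\ell+1}^L\|\kappa_k\|_\infty\Big)\|\lambda_\ell\oslash h_\ell\|_\infty\,|h_L| .
\]
To first order, $\lambda_\ell\oslash|h_\ell|=\kappa_\ell\circ\eps_\ell^W+\eps_\ell^\phi$. To that order, each term averaged in~\eqref{eq.main} is therefore at most $|h_L|$ times the corresponding term of~\eqref{eq.oldcor}. Section~\ref{sec.sharp} shows that the gap can be exponential in $L$.

\paragraph{Mixed precision accumulation.}
The proof uses only two properties of $\lambda_\ell$: it depends on $b_{\le\ell}$ alone, and it satisfies~\eqref{eq.local}. We can thus tailor it to an adaptive method. Consider the rule recommended in~\cite{efmr25} for ReLU, which recomputes in high precision every inner product whose low precision value is positive. Let $\rho_\ell^{\rm low}$ and $\mu_\ell^{\rm high}$ be given by~\eqref{eq.lambda} for the respective accuracies, and let $\eps_\ell^\phi$ account for the requantization. Before requantization, a recomputed neuron has local error at most $\mu_\ell^{\rm high}$. Any other neuron has $v_\ell\le\rho_\ell^{\rm low}$ and local error $\max(v_\ell,0)$. Hence Theorem~\ref{thm.main} holds for this algorithm with
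\[
\mu_\ell=\max\big(\mu_\ell^{\rm high},\ v_\ell\circ\ind\{0<v_\ell\le\rho_\ell^{\rm low}\}\big).
\]
A neuron wrongly left at zero is charged its own small value times its column of $|K_\ell|$. In~\eqref{eq.old}, the same neuron forces $\|\eps_\ell^h\|_\infty\ge1$.

\section{A square root bound for stochastic rounding}\label{sec.sr}

\subsection{The model}

Errors of mean zero should partly cancel across neurons and layers. We describe them as follows.

\begin{model}\label{model.sr}
The computed values satisfy $\hh_0=x$ and
\[
\hh_\ell=\phi_\ell(W_\ell\hh_{\ell-1}+r_\ell+b_\ell)+s_\ell,
\]
where $r_\ell$ is a function of $(b_{<\ell},\omega)$ and $s_\ell$ is a function of $(b_{\le\ell},\omega)$. There are fixed nonnegative vectors $\eta_\ell^W,\eta_\ell^\phi$ such that, conditionally on $b$ and on the earlier members of the list $r_1,s_1,r_2,s_2,\dots$,
\[
\E e^{t^Tr_\ell}\le e^{\|t\circ\eta_\ell^W\|_2^2/2},\qquad
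\E e^{t^Ts_\ell}\le e^{\|t\circ\eta_\ell^\phi\|_2^2/2}\qquad(t\in\R^{n_\ell}).
\]
\end{model}

We verify this model for stochastic rounding in section~\ref{sec.srbound}. Although each local error has mean zero, its effect on the output does not, because the later layers are nonlinear. We must show that the resulting drifts do not add up coherently.

\subsection{An inequality for causal shifts of mean zero}

\begin{lemma}\label{lem.key}
Let $\xi$ be a causal shift such that
\[
\E\big[e^{t^T\xi_\ell}\mid g,\xi_{<\ell}\big]\le e^{t^T\Sigma_\ell t/2}\qquad(t\in\R^{n_\ell}),
\]
where the $\Sigma_\ell$ are fixed positive semidefinite matrices with $\sum_\ell\tr\Sigma_\ell\le1/9$. Then every function $H$ satisfies
\begin{equation}\label{eq.dens}
\E|H(g+\xi)|\le1.01\,\|H(g)\|_{L^2},
\end{equation}
and every Lipschitz function $F:\R^N\to\R$ satisfies
\begin{equation}\label{eq.key}
\big(\E|F(g+\xi)-F(g)|\big)^2\le143\,\En(F),\qquad
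\En(F)=\sum_{\ell=1}^L\E\big[\nabla_\ell F(g)^T\Sigma_\ell\nabla_\ell F(g)\big].
\end{equation}
\end{lemma}

When $\xi$ is Gaussian and independent of $g$, estimates of this kind follow from classical Gaussian interpolation~\cite{pisi86}. Here the law of $\xi_\ell$ may depend on $g_{<\ell}$ in any way, as the law of a rounding error does.

\begin{proof}
After a rotation within each block, the $\Sigma_\ell$ are diagonal, with entries $\sigma_1^2,\dots,\sigma_N^2$ overall. We may increase these slightly and pass to the limit at the end. So we assume that $\sigma_j>0$ and $\sum_j\sigma_j^2\le1/8$. For a real or complex vector $y$ indexed by some of the coordinates, let $|y|_\sigma^2=\sum_j\sigma_j^2|y_j|^2$. Write $X=g+\xi$, and let $\E_\ell$ denote expectation given $(g,\xi_{<\ell})$. By causality, the conditional law of $\xi_\ell$ depends only on $(g_{<\ell},\xi_{<\ell})$.

\emph{Step 1: the law of $X$.}
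Given $(g_{<\ell},\xi_{<\ell})$, the block $X_\ell$ has density $Z(y)=\E_\ell\exp(y^T\xi_\ell-\|\xi_\ell\|_2^2/2)$ with respect to $\gamma$. Let $\xi_\ell'$ be a conditionally independent copy of $\xi_\ell$, and let $G$ be an independent standard Gaussian vector. Using the hypothesis twice,
\[
\int Z^2d\gamma=\E_\ell e^{\xi_\ell^T\xi_\ell'}\le\E_\ell e^{|\xi_\ell|_\sigma^2/2}
=\E_\ell e^{\xi_\ell^T(\sigma\circ G)}\le\prod_{j\text{ in block }\ell}(1-\sigma_j^4)^{-1/2}.
\]
We apply the Cauchy--Schwarz inequality in the blocks $L,\dots,1$ in turn. This gives $\E|H(X)|\le\prod_j(1-\sigma_j^4)^{-1/4}\|H(g)\|_{L^2}$. Since $\sum_j\sigma_j^4\le1/64$, we obtain~\eqref{eq.dens}.

\emph{Step 2: reduction to polynomials.}
Expand $F=\sum_\alpha c_\alpha\mathrm{He}_\alpha/\sqrt{\alpha!}$ in Hermite polynomials, and put $\deg_\sigma\alpha=\sum_j\sigma_j^2\alpha_j$. Then $\En(F)=\sum_\alpha c_\alpha^2\deg_\sigma\alpha$. Let $P$ be the finite sum of the terms with $\deg_\sigma\alpha\le1/8$, and let $H=F-P$. We have $\En(F)=\En(P)+\En(H)$ and $\|H(g)\|_{L^2}^2\le8\En(H)$. By~\eqref{eq.dens},
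\[
\E|H(X)-H(g)|\le2.01\sqrt8\,\En(H)^{1/2}\le5.7\,\En(H)^{1/2}.
\]
Since $5.7^2+10.5^2<143$, it remains to prove
\begin{equation}\label{eq.poly}
\|P(X)-P(g)\|_{L^2}\le10.5\,\En(P)^{1/2}.
\end{equation}

\emph{Step 3: shifts as multiplications.}
We use the Bargmann transform~\cite{barg61}. Let $\nu$ be the product of the measures $\pi^{-1}e^{-|z_j|^2}dz_j$ on $\mathbb C$. The families $(\mathrm{He}_\alpha)$ in $L^2(\gamma)$ and $(z^\alpha)$ in $L^2(\nu)$ are both orthogonal with squared norms $\alpha!$. Hence $\B\,\mathrm{He}_\alpha=z^\alpha$ defines an isometry of $L^2(\gamma)$ into $L^2(\nu)$. Its adjoint is a contraction, and $\B^*\B=I$. In one variable, $\int\bar z^mz^k\bar z^j\,d\nu=k!\,\ind\{j=k-m\}$, so $\B^*(\bar z^mz^k)$ is the $m$th derivative of $\mathrm{He}_k$. By Taylor's formula, every polynomial $U$ and real vector $a$ satisfy
\begin{equation}\label{eq.transl}
U(\cdot+a)=\B^*\big(e^{a^T\bar z}\,\B U\big).
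\end{equation}
We write $\B_{<\ell}$ and $\B_{\ge\ell}$ for the transform in the indicated blocks only. Let $Q_\ell=|z_\ell|_\sigma^2$ and $Q=Q_1+\dots+Q_L$.

For every polynomial $U$ and every weight $w(z_{\ge\ell})\ge0$, we claim that
\begin{equation}\label{eq.peel}
\E\int w\,\big|(\B_{\ge\ell}U)(X_{<\ell},z_{\ge\ell})\big|^2d\nu\le\int w\,e^{2(Q_1+\dots+Q_{\ell-1})}|\B U|^2d\nu .
\end{equation}
For $\ell=1$ this is an equality. For $\ell>1$, put $k=\ell-1$ and integrate first over $g_k$, on which $X_{<k}$ and $\xi_k$ do not depend. By~\eqref{eq.transl} in block $k$, the left-hand side is at most
\[
\E\int w\,e^{2\xi_k^T\operatorname{Re}z_k}\big|(\B_{\ge k}U)(X_{<k},z_{\ge k})\big|^2d\nu .
\]
Since $\E_k e^{2\xi_k^T\operatorname{Re}z_k}\le e^{2Q_k}$, the claim follows by induction.

\emph{Step 4: one increment.}
We have $P(X)-P(g)=\sum_\ell\Delta_\ell$, where
\[
\Delta_\ell=P(X_{\le\ell},g_{>\ell})-P(X_{<\ell},g_{\ge\ell})=\int_0^1\xi_\ell^T\nabla_\ell P(X_{<\ell},g_\ell+t\xi_\ell,g_{>\ell})\,dt .
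\]
Define
\[
V_\ell=(\B_{\ge\ell}\nabla_\ell P)(X_{<\ell},z_{\ge\ell}),\qquad \zeta=\xi_\ell^T\bar z_\ell,\qquad
S_\ell=\xi_\ell^TV_\ell\int_0^1e^{t\zeta}dt .
\]
By~\eqref{eq.transl}, $\Delta_\ell=(\B_{\ge\ell}^*S_\ell)(g_{\ge\ell})$. The conditional law of $\xi_\ell$ does not involve $g_{\ge\ell}$, so the drift $R_\ell=\E_\ell\Delta_\ell$ equals $(\B^*_{\ge\ell}\E_\ell S_\ell)(g_{\ge\ell})$.

The hypothesis implies $\E_\ell\xi_\ell=0$. For real $y\ne0$, it also implies that $|\xi_\ell^Ty|>t$ has conditional probability at most $2\exp(-t^2/(2|y|_\sigma^2))$. Integrating this bound gives $\E_\ell|\xi_\ell^Ty|^4\le16|y|_\sigma^4$. By Minkowski's inequality, applied to the squares of the real and imaginary parts, the same holds for complex $y$. The variable $M=\max(1,e^{\operatorname{Re}\zeta})$ satisfies
\[
\E_\ell M^2\le2e^{2Q_\ell},\quad \E_\ell M^4\le2e^{8Q_\ell},\quad
\Big|\int_0^1e^{t\zeta}dt\Big|\le M,\quad \Big|\int_0^1e^{t\zeta}dt-1\Big|\le\frac{|\zeta|M}2 .
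\]
H\"older's inequality and $\E_\ell\,\xi_\ell^TV_\ell=0$ now give
\begin{equation}\label{eq.S}
\E_\ell|S_\ell|^2\le4\sqrt2\,e^{4Q_\ell}|V_\ell|_\sigma^2,\qquad
|\E_\ell S_\ell|^2\le8\,Q_\ell\,e^{2Q_\ell}|V_\ell|_\sigma^2 .
\end{equation}

\emph{Step 5: summing the increments.}
Let $J=\sum_j\sigma_j^2\int e^{4Q}|\B\partial_jP|^2d\nu$. The martingale differences $\Delta_\ell-R_\ell$ are orthogonal. By~\eqref{eq.S} and~\eqref{eq.peel},
\begin{equation}\label{eq.mart}
\E\Big(\sum_\ell(\Delta_\ell-R_\ell)\Big)^2\le\sum_\ell\E\Delta_\ell^2\le\sum_\ell\E\int|S_\ell|^2d\nu\le4\sqrt2\,J .
\end{equation}

For the drifts, fix $\omega$. Then $\E_\ell S_\ell$ is a function of $(g_{<\ell},z_{\ge\ell})$. We transform its remaining real variables, setting $Y_\ell=\B_{<\ell}\E_\ell S_\ell$, so that $R_\ell=\B^*Y_\ell$. Consider the weights
\[
w_\ell=Q_\ell\,e^{-(Q_\ell+\dots+Q_L)}\le e^{-(Q_{\ell+1}+\dots+Q_L)}-e^{-(Q_\ell+\dots+Q_L)} .
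\]
They are positive almost everywhere and their sum is at most $1$. By the Cauchy--Schwarz inequality,
\[
\int\Big(\sum_\ell R_\ell\Big)^2d\gamma\le\int\Big|\sum_\ell Y_\ell\Big|^2d\nu\le\sum_\ell\int\frac{|Y_\ell|^2}{w_\ell}\,d\nu .
\]
The key point is that $w_\ell$ depends only on $z_{\ge\ell}$. We may therefore undo the isometry $\B_{<\ell}$ in the $\ell$th integral. Averaging over $\omega$, and using~\eqref{eq.S} and then~\eqref{eq.peel}, we find
\begin{equation}\label{eq.drift}
\E\Big(\sum_\ell R_\ell\Big)^2\le\sum_\ell\E\int\frac{|\E_\ell S_\ell|^2}{w_\ell}\,d\nu
\le8\sum_\ell\E\int e^{3(Q_\ell+\dots+Q_L)}|V_\ell|_\sigma^2\,d\nu\le8J .
\end{equation}

It remains to bound $J$. The monomials are orthogonal for the measure $e^{4Q}d\nu$, which is invariant under rotation of each coordinate. We have $(1-t)^{-1}\le4^t$ on $[0,1/2]$. Hence, for $\deg_\sigma\alpha\le1/8$,
\[
\frac1{\alpha!}\int e^{4Q}|z^\alpha|^2d\nu=\prod_j(1-4\sigma_j^2)^{-\alpha_j-1}\le4^{4(1/8+1/8)}=4 .
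\]
Only such $\alpha$ occur in $\partial_jP$, so $J\le4\En(P)$. Since $2(2^{5/4}+2^{3/2})<10.5$, the bounds~\eqref{eq.mart} and~\eqref{eq.drift} imply~\eqref{eq.poly}.
\end{proof}

\subsection{The bound}\label{sec.srbound}

Under Model~\ref{model.sr}, put $d_\ell=r_\ell+W_\ell s_{\ell-1}$, with $s_0=0$ and $\eta_0^\phi=0$. As in~\eqref{eq.back}, $\hh_\ell=h_\ell(b+d)+s_\ell$. The shift $d$ is causal, and $d_{<\ell}$ is determined by the errors that precede $s_{\ell-1}$. Hence $\E[e^{t^Td_\ell}\mid b,d_{<\ell}]\le e^{t^TC_\ell t/2}$, where
\[
C_\ell=\diag(\eta_\ell^W)^2+W_\ell\diag(\eta_{\ell-1}^\phi)^2W_\ell^T .
\]
We apply Lemma~\ref{lem.key} with $\xi=d\oslash\beta$, $\Sigma_\ell=\diag(\beta_\ell)^{-1}C_\ell\diag(\beta_\ell)^{-1}$, and $F(g)=h_L(\bar b+\beta\circ g)_i$. By~\eqref{eq.jac} and $K_\ell D_\ell W_\ell=K_{\ell-1}$,
\[
\En(F)=\sum_{\ell=1}^L\sum_j\E\big[(K_\ell D_\ell)_{ij}^2\big](\eta_\ell^W)_j^2+\sum_{\ell=1}^{L-1}\sum_j\E\big[(K_\ell)_{ij}^2\big](\eta_\ell^\phi)_j^2 .
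\]
Finally, $\E|s_L|\le\eta_L^\phi$, and $\sqrt{143}\,y+z\le12\sqrt{y^2+z^2}$. We have obtained our second result.

\begin{theorem}\label{thm.sr}
Let the biases be given by~\eqref{eq.smooth}, let the computed values satisfy Model~\ref{model.sr}, and assume that
\begin{equation}\label{eq.small}
\sum_{\ell=1}^L\sum_j\frac{(C_\ell)_{jj}}{(\beta_\ell)_j^2}\le\frac19 .
\end{equation}
Then every output component satisfies
\begin{equation}\label{eq.sr}
\E|\hh_L-h_L|_i\le12\bigg(\sum_{\ell=1}^L\sum_j\E\Big[(K_\ell D_\ell)_{ij}^2(\eta_\ell^W)_j^2+(K_\ell)_{ij}^2(\eta_\ell^\phi)_j^2\Big]\bigg)^{1/2}.
\end{equation}
\end{theorem}

\paragraph{Application to stochastic rounding.}
Suppose that each rounding has conditional mean zero and relative error at most $u$. Suppose also that the product $W_\ell\hh_{\ell-1}$ is accumulated in a fixed order, with each term passing through at most $m$ roundings. The bias is then added, and the activation of the sum is rounded once. For ReLU, this is the same as rounding the last addition.

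Choose vectors $\bar h_\ell$, with $\bar h_0=|x|$, and assume for now that the activations before rounding are bounded by $\bar h_\ell$ in absolute value. The error $(r_\ell)_i$ is the sum of the errors committed at the nodes of the summation tree. If a node covers the index set $A$, its error is at most $u(1+u)^mt_A$, where $t_A=\sum_{j\in A}|W_\ell|_{ij}(\bar h_{\ell-1})_j$. Each index belongs to at most $m$ nodes, so $\sum_At_A^2\le m(|W_\ell|\bar h_{\ell-1})_i^2$. Applying Hoeffding's lemma to the successive roundings, as in~\cite{chm21,haip22}, shows that Model~\ref{model.sr} holds with
\[
\eta_\ell^W=\sqrt m\,u(1+u)^m|W_\ell|\bar h_{\ell-1},\qquad \eta_\ell^\phi=u\,\bar h_\ell .
\]
If $\beta_\ell=\theta\,|W_\ell|\bar h_{\ell-1}>0$, then~\eqref{eq.small} holds as soon as
\[
\theta\ge3\sqrt{N(m+1)}\;u(1+u)^m .
\]
This relative size does not depend on the weights or on any condition number.

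For $\tanh$ we may take $\bar h_\ell=\one$. For unbounded activations, we apply the theorem to the computation that switches to exact arithmetic when $\bar h_\ell$ is first exceeded. By~\eqref{eq.dens}, it differs from the actual computation with probability at most $1.01\sqrt\delta$, where $\delta$ is the probability that the exact network violates $|h_\ell|\le\bar h_\ell$ for some $\ell$.

\section{Sharpness of the bounds}\label{sec.sharp}

Throughout this section, all components of $\beta$ equal $\beta_0$.

\paragraph{The bounds are attained.}
Fix any network whose activations are continuously differentiable near the components of $v_\ell(\bar b)$, and fix an output $i$. Let $\eps_\ell^W$ and $\eps_\ell^\phi$ be fixed multiples of $u$, and let $u\to0$ with $\beta_0=u^{1/2}$ and $\chi=u^{1/4}$. For each $g$, the vector $\lambda_\ell/u$ tends to
\[
\bar\lambda_\ell=|D_\ell|\big((\eps_\ell^W/u)\circ(|W_\ell||h_{\ell-1}|+|\bar b_\ell|)\big)+(\eps_\ell^\phi/u)\circ|h_\ell|,
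\]
evaluated at $\bar b$. It is bounded by a constant times $1+\|g\|_2$, and the $K_\ell$ are bounded. By dominated convergence, the right-hand side of~\eqref{eq.main}, divided by $u$, tends to $\sum_\ell|K_\ell(\bar b)|\bar\lambda_\ell$.

Now give all errors their largest allowed magnitude. Let $(r_\ell)_j$ have the sign of $(K_\ell D_\ell)_{ij}$ and $(\Delta\phi_\ell)_j$ the sign of $(K_\ell)_{ij}(h_\ell)_j$, both evaluated at $\bar b$. These errors are causal. For each $g$, the event $\Omega$ holds for small $u$, and~\eqref{eq.back} shows that $(\hh_L-h_L)_i/u$ tends to component $i$ of the same limit. By Fatou's lemma, the ratio of the two sides of~\eqref{eq.main} tends to $1$ whenever this limit is nonzero.

For Theorem~\ref{thm.sr}, take $\eta_\ell^W,\eta_\ell^\phi$ proportional to $u$, and take errors of exactly these magnitudes with independent fair signs. In the same limit, the error divided by $u$ tends to a weighted sum $Y$ of these signs. The right-hand side of~\eqref{eq.sr}, divided by $u$, tends to $12\|Y\|_{L^2}$. Since $\E Y^4\le3(\E Y^2)^2$, H\"older's inequality gives $\E|Y|\ge\|Y\|_{L^2}/\sqrt3$. Within Model~\ref{model.sr}, the bound is thus optimal up to the factor $12\sqrt3$.

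\paragraph{The gain can be exponential in the depth.}
Take ReLU layers of width $n$ with independent $\mathcal N(0,2/n)$ weights, $x=\one$, $\bar b=0$, and $\beta_0\le L^{-1/2}$. Let $\eps_\ell^\phi=0$ and $\eps_\ell^W=\eps\one$, with $\sqrt{2n}\,\eps\le1/4$. In this paragraph, expectations include the weights.

Each row, together with its bias, has a symmetric law, so the ReLU mask halves second moments. It follows that $\E(h_\ell)_j^2=1+\ell\beta_0^2/2\le3/2$. It also follows that, for $\ell<L$, $(K_\ell)_{ij}^2$ has mean $1/n$ conditionally on the first $\ell$ layers. From~\eqref{eq.lambda} and $\lambda_\ell\le\rho_\ell$ we get
\[
\|(\rho_\ell)_j\|_{L^2}\le2\sqrt{2n}\,\eps+\tfrac12\max_k\|(\lambda_{\ell-1})_k\|_{L^2},
\]
so $\|(\lambda_\ell)_j\|_{L^2}\le6\sqrt n\,\eps$. Hence the sum in~\eqref{eq.main} with $q=2$ has mean at most $6Ln\eps$ over the weights.

In contrast, fix $L$ and let $n\to\infty$. By the law of large numbers, with probability tending to one, every layer has a neuron with $0<(v_\ell)_j\le1$ and $(|W_\ell||h_{\ell-1}|)_j\ge c\sqrt n$, for an absolute $c>0$. The bound~\eqref{eq.oldcor} is then at least $(c\sqrt n)^L\eps$.

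\paragraph{The perturbation cannot be made smaller.}
Consider three layers of widths $n,n,1$, with $\phi_1\equiv1$, $W_2=I$, $\bar b_2=-\one$, and $\phi_3=\mathrm{ReLU}$. The only errors are in the first activation, with $\eps_1^\phi=\eps\one$. Then $T=\sqrt n\,\eps/\beta_0$. We take $\chi=T$, so that $\Omega$ is certain.

Let $\phi_2$ be the identity, $W_3=\one^T/\sqrt n$, $\bar b_3=-\chi\beta_0/2$, and $\Delta\phi_1=\eps\one$. Then $v_3\sim\mathcal N(-\chi\beta_0/2,2\beta_0^2)$ and $\hv_3=v_3+\chi\beta_0$. With probability at least $1/2$ the error is at least $\chi\beta_0/2$. On the other hand, $|K_1|\lambda_1=\chi\beta_0\,\ind\{v_3>0\}$ has $L^q$ norm at most $\chi\beta_0e^{-\chi^2/(16q)}$. The constant in~\eqref{eq.main} must therefore be at least $e^{\chi^2/(16q)}/4$. So the perturbation must be comparable to the $2$-norm of the local errors, however small each of them is. In particular, it cannot be omitted.

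For Theorem~\ref{thm.sr}, take $n$ ReLU neurons with $v_1=\beta_0g_1$ and independent errors $(r_1)_j\sim\mathcal N(0,\eta^2)$, $\eta\le\beta_0$, followed by an exact sum. The mean error is
\[
n\big(\sqrt{\beta_0^2+\eta^2}-\beta_0\big)/\sqrt{2\pi}\ge n\eta^2/(7\beta_0),
\]
whereas the square root in~\eqref{eq.sr} equals $\eta\sqrt{n/2}$. Their ratio is at least $\sqrt n\,\eta/(5\beta_0)$. Thus the left-hand side of~\eqref{eq.small} must stay bounded for~\eqref{eq.sr} to hold with any absolute constant.

\paragraph{Causality is needed.}
In the three-layer setting above, take instead $\eps=\beta_0/n$, $\phi_2(t)=\operatorname{dist}(t,2\eps\mathbb Z)$, $W_3=-n\one^T$, and $\bar b_3=\beta_0n/4$. Then $\chi=n^{-1/2}$ and
\[
v_3=\beta_0\Big(\frac n4+g_3-\sum_{j=1}^nU_j\Big),\qquad U_j=(h_2)_j/\eps .
\]
The $U_j$ are independent, lie in $[0,1]$, and have means tending to $1/2$ as $n\to\infty$. By Hoeffding's inequality and the Gaussian tail bound, $\Prob(v_3>0)\le e^{-cn}$ for large $n$. Almost surely $|K_1|\lambda_1=\beta_0n\,\ind\{v_3>0\}$. Theorem~\ref{thm.main} thus bounds the mean error of every causal implementation by $2\beta_0ne^{-cn/2}$.

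If $\Delta\phi_1$ may depend on $b_2$, it can move each component of $\hv_2$ into $2\eps\mathbb Z$, so that $\hh_2=0$. The error is then at least $\beta_0n/4$ whenever $g_3\ge0$ and $v_3\le0$, an event of probability at least $1/3$ for large $n$. On this network, every bound that holds for all errors allowed by Model~\ref{model} is on average exponentially larger than~\eqref{eq.main}. This is true even of the exact worst case.

\section{Conclusion: summary, limitations, and open questions}\label{sec.concl}

We have replaced the product of condition numbers in the analysis of~\cite{efmr25} by the Jacobian of the exact network. After a small perturbation of the biases, the resulting bound holds to all orders, for any weights and any depth, and for adaptive precisions (Theorem~\ref{thm.main}). Under stochastic rounding, the contributions of the neurons add in squares (Theorem~\ref{thm.sr}). Both results support weighting the precision criterion of~\cite{efmr25} by the sensitivity of the output to each neuron, averaged over nearby biases.

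These results have the following limitations.
\begin{itemize}
\item The two theorems are averages over the biases and do not certify one prescribed bias vector. Only Lemma~\ref{lem.secant} improves~\eqref{eq.old} for every such vector. Section~\ref{sec.sharp} shows that bounds of our form are false without averaging.
\item The perturbation is about $\sqrt N$ times a local error. In very low precision it need not be small.
\item Model~\ref{model.sr} requires the bias to be added last and without prior rounding. Theorem~\ref{thm.main} has no such restriction. Neither result treats overflow or underflow, and we report no numerical experiments.
\end{itemize}

Two questions seem natural. The first is whether the constant $12$ in~\eqref{eq.sr} can be replaced by one that tends to $1$ as the left-hand side of~\eqref{eq.small} tends to $0$. The second is for which trained networks the randomness of the input can take the place of the perturbation.

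\end{document}
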